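# Minimax Regret under Scheduled Synchronization in Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the regret that cooperating agents must pay when they synchronize on a fixed schedule. Hsu, Wang, Pajic and Xu (2024) propose constant, exponential and determinant-triggered synchronization for $M$ agents, each playing $K$ episodes of a linear Markov decision process (MDP) with dimension $d$ and horizon $H$. For the third rule they obtain regret $\widetilde O(d^{3/2}H^2\sqrt{MK})$ with $\widetilde O(dM)$ synchronizations. We prove that, for $H\le d$ and $K\ge d^4H^4M$, the minimax regret under every fixed schedule is
$$\widetilde\Theta\Big(dH^{3/2}\big(\sqrt{MK}+M\sqrt{G_H}\big)\Big),$$
where $G_H$ is the total length of the $H$ longest gaps between synchronizations. The exponential rule therefore gives no worst-case benefit over independent learning. The constant rule attains the regret of Hsu et al. with $\lceil M/d\rceil$ synchronizations, and the centralized minimax regret with $HM$. We also prove that no event-triggered rule improves on the constant rule by more than logarithmic factors when each agent receives at most $d/24$ messages on average. The matching algorithm counts each agent's unshared data $M$ times. It is not computationally efficient.

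## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) lets several agents learn one task faster by pooling their experience. Pooling is expensive, so agents usually work alone for a stretch and then synchronize. The designer must decide how often this happens and what sets it off.

Existing theory for linear MDPs uses event-triggered rules, which synchronize when a covariance determinant has grown enough [4, 8, 10, 11]. The framework of Hsu et al. [8] also allows two simpler rules. The *constant* rule synchronizes at equal intervals, and the *exponential* rule after episodes $b,b^2,\dots$. Their experiments use all three rules, but their guarantees cover only the determinant rule.

Less is known about lower bounds. Min et al. [11] show, in an asynchronous model, that $\Omega(dM)$ messages are needed to avoid regret of order $HM\sqrt{dK}$ (in our notation). This does not describe how regret varies with the budget or the timing of synchronizations. Nor does it say whether a trigger is better than a clock.

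Our contributions are the following.

- We prove a regret lower bound for every fixed schedule (Theorem 4.2). The environment can exploit a different step of the MDP in each gap, so the $\min\{d,H\}$ longest gaps all contribute.
- We give an algorithm, CoopRep, that matches this bound in $d,H,M,K$ and the schedule when $H\le d$ (Theorem 4.3). It reaches the centralized minimax rate with a number of synchronizations that depends on neither $d$ nor $K$.
- We extend the lower bound to arbitrary event-triggered protocols with $B\le d/24$ messages per agent (Theorem 4.6). In this range the constant rule is optimal among all protocols, for every horizon.

**Table 1.** Results for episodic linear MDPs, omitting logarithmic factors and terms that do not grow with $K$.

| Algorithm | Rule | Regret | Messages per agent | Polynomial time |
|---|---|---|---|---|
| Async-Coop-LSVI-UCB [11] | determinant | $d^{3/2}H^2\sqrt{MK}$ | $dHM$ | yes |
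| CoopTS [8] | determinant | $d^{3/2}H^2\sqrt{MK}$ | $dM$ | yes |
| Fed-LSVI [10] | determinant | $d^{3/2}H^2\sqrt{MK}$ | $d(M+H)$ | yes |
| **CoopRep** | constant | $d^{3/2}H^2\sqrt{MK}$ | $\lceil M/d\rceil$ | no |
| **CoopRep** | constant | $dH^{3/2}\sqrt{MK}$ | $HM$ | no |

## 2 Preliminary

Each of $M$ agents plays $K$ episodes in its own copy of one MDP $(\mathcal S,\mathcal A,H,\mathbb P,r)$. The action set is finite, and rewards are deterministic and lie in $[0,1]$. As in [8], the environment chooses the initial states $s^k_{m,1}$ arbitrarily. They may depend on earlier episodes. If agent $m$ uses policy $\pi^k_m$ in episode $k$, then
$$\operatorname{Regret}(K)=\sum_{m=1}^M\sum_{k=1}^K\big[V_1^*(s^k_{m,1})-V_1^{\pi_m^k}(s^k_{m,1})\big].$$
We write $\mathbb P_hf(s,a)$ and $\mathbb V_hf(s,a)$ for the mean and variance of $f(s')$ under $s'\sim\mathbb P_h(\cdot|s,a)$. The letter $c$ denotes a positive universal constant. The notation $\widetilde O$ hides powers of $\log(2dHMK/\delta)$.

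**Protocols.** The agents share a random seed. Between two episodes, any agent may receive a *message*. The recipients and the contents may depend on the seed and on the full histories of all agents. An agent's policy is a function of the seed, its own trajectories, and the messages it has received, including their arrival times. A *synchronization* sends all past data to every agent and counts as $M$ messages. This model contains all three rules of [8].

**Schedules.** A *schedule* is a fixed sequence $0=t_0<t_1<\dots<t_B<t_{B+1}=K$. A protocol follows it if messages arrive only after episodes $t_1,\dots,t_B$. The intervals $(t_{j-1},t_j]$ are its *gaps*. We let $G_r$ be the total length of the $r$ longest gaps, with $G_r=K$ if there are fewer than $r$.

## 3 Algorithm Design

We first describe the framework and then the regression it uses.

### 3.1 Algorithm Framework

**Index notation.** Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ be the feature map. Define
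$$\mathbb B=\{w:\|w\|\le 2H\sqrt d\},\qquad V_w(s)=\min\Big\{H,\max_a\langle\phi(s,a),w\rangle\Big\}^+.$$
For large universal constants $C_0$ and $C_1$, set
$$L=C_0\log(2dHMK/\delta),\quad \beta=110L^{3/2},\quad \alpha=C_1d^{3/2}H^2\sqrt L,\quad n_0=d^4H^3.$$
For each step $h$, an agent holds the shared samples $U^{\rm ser}$, its own unshared samples $U^{\rm loc}$, and a set $\Theta_h$ of candidate parameters. Sample $i$ consists of $(s_i,a_i,r_i,s_i')$, the feature $\phi_i=\phi(s_i,a_i)$, and a scale $\sigma_i\ge1$. We omit the agent, episode and step indices when they are clear. The quantities $\widehat w$, $A$, $\rho$ and $\sigma$ are defined in Section 3.2.

**Algorithm 1 (CoopRep).**

1. Every agent starts with $\Theta_h=\mathbb B$ for $h\le H$, and $\Theta_{H+1}=\{0\}$.
2. In each episode, every agent does the following.
   - For $h=H,\dots,1$, update
   $$\Theta_h\leftarrow\big\{w\in\Theta_h:\ \|w-\widehat w(V_{w'})\|_{A}\le\beta\rho\ \text{ for some }w'\in\Theta_{h+1}\big\}.\tag{1}$$
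   - For $h=1,\dots,H$, play $\pi_h(s_h)\in\arg\max_a\max_{w\in\Theta_h}\langle\phi(s_h,a),w\rangle$. Compute $\sigma$ by (3), then add the observed transition to $U^{\rm loc}$.
3. Use a scheduled synchronization only if at least $n_0$ episodes have passed since the last one used, or since the start. When one is used, move all local samples to $U^{\rm ser}$ and replace each $\Theta_h$ by its intersection over the agents.

**Algorithm interpretation.** The sets $\Theta_h$ are compact and only shrink. With high probability they always contain the parameters of $Q^*$. If one becomes empty, the agent acts arbitrarily and takes $v=1$ in (3). The sets and scales are functions of the trajectories, so sharing transitions as in [8] is enough to carry out step 3.

### 3.2 Regression with Replicated Local Data

Give sample $i$ the weight $c_i=\sigma_i^{-2}$ if it is shared, and $c_i=M\sigma_i^{-2}$ if it is local. Define
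$$\Lambda=H^{-2}I+\sum_{i\in U^{\rm ser}}c_i\phi_i\phi_i^\top,\qquad A=\Lambda+\sum_{i\in U^{\rm loc}}c_i\phi_i\phi_i^\top,$$
$$\widehat w(V)=A^{-1}\sum_i c_i\phi_i\big(r_i+V(s_i')\big),\qquad \gamma=\log\frac{\det A}{\det\Lambda},\qquad\rho=\sqrt{d+M\gamma}.\tag{2}$$
The agent thus behaves as if all $M$ agents had seen its local data. The average of the agents' matrices $A$ at the end of a gap is the next shared matrix $\Lambda$. The radius $\rho$ charges for the replicated noise only through $\gamma$, the information gained in the current gap.

**Choice of scales.** Let $\Gamma=I+\sum_{i\in U^{\rm loc}}\phi_i\phi_i^\top$. At the current pair $(s,a)$, with $\phi=\phi(s,a)$, define
$$\widehat{\mathbb P}f=\phi^\top\Gamma^{-1}\sum_{i\in U^{\rm loc}}\phi_if(s_i'),\qquad \widehat{\mathbb V}g=\min_{|y|\le\sqrt dH}\widehat{\mathbb P}(g-y)^2.$$
Let $g_{w,w'}=V_w+\sqrt d\,(V_{w'}-V_w)$, so that $|g_{w,w'}|\le\sqrt dH$. The scale is given by
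$$v=\max\Big\{1,\ \max_{w,w'\in\Theta_{h+1}}\widehat{\mathbb V}g_{w,w'}+\alpha\|\phi\|_{\Gamma^{-1}}\Big\},\qquad \sigma^2=\max\Big\{v,\ \frac{dHM\|\phi\|_{A^{-1}}}{\rho}\Big\}.\tag{3}$$
It is determined before the next state is drawn. The factor $\sqrt d$ in $g_{w,w'}$ pays for a union bound over candidate value functions, which would otherwise add $Md$ to $\rho^2$.

## 4 Theoretical Analysis

### 4.1 Fixed Schedules

**Definition 4.1 (Linear MDP [9]).** There is a known map $\phi$ with $\|\phi\|\le1$ such that $\mathbb P_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$ and $r_h(s,a)=\langle\phi(s,a),\theta_h\rangle$. The unknown parameters satisfy $\|\theta_h\|\le\sqrt d$ and $\|\int f\,d\mu_h\|\le\sqrt d\,\|f\|_\infty$.

We begin with the lower bound.

**Theorem 4.2.** Let $d\ge8$ and $H\ge4$, and fix a schedule with $G_{\min\{d,H\}}\ge d^2H$. For every protocol that follows it, there are a linear MDP and a nonrandom sequence of initial states such that
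$$\mathbb E\operatorname{Regret}(K)\ge c\,dH^{3/2}\Big(\sqrt{MK}+M\sqrt{G_{\min\{d,H\}}}\Big).$$
The first term alone is a lower bound for every protocol whenever $K\ge d^2H$.

**Theorem 4.3.** For every schedule and every linear MDP, with probability at least $1-\delta$, CoopRep has
$$\operatorname{Regret}(K)=\widetilde O\Big(dH^{3/2}\big(\sqrt{MK}+M\sqrt{G_H}\big)+d^3H^{7/2}M\Big).$$

**Corollary 4.4.** Let $d\ge8$, $4\le H\le d$ and $K\ge d^4H^4M$. Under every schedule, the minimax expected regret is $\widetilde\Theta\big(dH^{3/2}(\sqrt{MK}+M\sqrt{G_H})\big)$. The best value over schedules with $B$ synchronizations is
$$\widetilde\Theta\Big(dH^{3/2}\sqrt{MK}\,\sqrt{1+M\min\{1,H/(B+1)\}}\Big),\tag{4}$$
and the constant rule attains it.

*Proof.* Take $\delta=1/(MKH)$ in Theorem 4.3. Its last term is at most $dH^{3/2}\sqrt{MK}$. If $G_H\ge d^2H$, Theorem 4.2 gives the matching lower bound. Otherwise $M\sqrt{G_H}\le\sqrt{MK}$, and the first term of that theorem suffices. Finally, every schedule has $G_H\ge K\min\{1,H/(B+1)\}$, and equally spaced synchronizations attain this within a factor of two. ∎

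**Remark 4.5.** The corollary has three consequences for the framework of [8].

- Under the exponential rule with base $b$, the last two gaps cover at least $(1-1/b)K$ episodes. For fixed $b$ the minimax regret is $\widetilde\Theta(dH^{3/2}M\sqrt K)$, the same as with no communication.
- The rate $d^{3/2}H^2\sqrt{MK}$ is attained with $\lceil M/d\rceil$ synchronizations, compared with $\widetilde O(dM)$ in [8]. Once $M/(dH)$ exceeds a polylogarithmic factor, every schedule needs $\widetilde\Omega(M/d)$.
- The centralized rate $dH^{3/2}\sqrt{MK}$ is attained with $HM$ synchronizations. Once $M$ exceeds a polylogarithmic factor, every schedule needs $\widetilde\Omega(HM)$.

### 4.2 Event-Triggered Protocols

A trigger can react to the data, while a schedule cannot. The next result shows that this does not help until the budget reaches order $d$.

**Theorem 4.6.** Let $H\ge4$ and $K\ge d^2H$, and let $B$ be an integer with $1\le B\le d/24$. Suppose a protocol delivers at most $MB$ messages in expectation on every instance. Then there are a linear MDP and a nonrandom sequence of initial states such that
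$$\mathbb E\operatorname{Regret}(K)\ge c\,dH^{3/2}\Big(\sqrt{MK}+M\sqrt{K\min\{1,H/B\}}\Big).$$

**Remark 4.7.** For $K\ge d^4H^4M$, Theorem 4.3 with the constant rule matches this bound, with no condition relating $H$ and $d$. At $B\asymp d$ and $H\le d$, the bound is $\Omega(H^2M\sqrt{dK})$, a factor $H$ above that of [11]. Some cap on $B$ is to be expected: in linear bandits, a trigger attains the centralized rate with $\widetilde O(d\sqrt M)$ synchronizations [15].

## 5 Conclusion

For $H\le d$ and large $K$, the cost of a synchronization schedule in a linear MDP is determined by its $H$ longest gaps. Equal spacing is the best schedule, and below order $d$ messages per agent it is also as good as any trigger.

Several questions are not settled here. When $H>d$, our bounds for general schedules can differ by a factor of order $\sqrt{H/d}$. We do not characterize triggers with more than $d/24$ messages per agent, and we give no efficient implementation of (1). The lower bounds use initial states that change over time. The model of [8] permits this, but the bounds do not apply to tasks with a fixed start.

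## A Related Work

**Cooperative and batched learning.** Determinant triggers were used for distributed linear bandits in [6, 15] and for linear MDPs in [4, 8, 10, 11]. The lower bounds of [6, 11, 15] compare a rarely contacted agent with an isolated one, and we use the same comparison. Fixed grids have been studied in batched learning [5, 14]. There the policy is frozen within a batch, whereas here each agent keeps learning from its own data.

**Minimax regret in linear MDPs.** The single-agent rate $dH^{3/2}\sqrt K$ is due to [18] for the lower bound and [2, 7] for the upper bound. Our hard instance adapts the hypercube construction of [18], with its unknown signs divided among time intervals.

The algorithm borrows several devices. Weights that account for the gap between upper and lower value estimates come from [2, 7]. Weights that depend on $\|\phi\|_{A^{-1}}$ come from [17]. Confidence sets chained across steps resemble those of [16]. Replication has relatives in consensus Monte Carlo [13], which gives each machine a $1/M$ share of the prior, and in counting pending observations in parallel optimization [3]. The part specific to this paper is the radius $\sqrt{d+M\gamma}$ for the replicated regression, and its summation over gaps.

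## B Proof of the Lower Bounds

### B.1 Hard Instances

Let $D=\lfloor d/2\rfloor-1\ge d/3$ and $H_0=\lfloor H/2\rfloor\ge H/3$. Each *cell* $(i,h)\in[D]\times[H_0]$ carries an unknown sign $\xi_{i,h}$. Put $\xi_{i,h}=0$ for $h>H_0$.

An instance has $P\le D$ *phases*. Phase $p$ consists of:

- an interval of $n_p$ episodes;
- a block of cells $J_p\times T_p$, with $|J_p|=d_p$ and $|T_p|=h_p$;
- a number $N_p\ge d_p^2h_p/4$.

The intervals are disjoint, and so are the blocks. Set
$$q_p=\frac1{4h_p},\qquad\Delta_p=\frac1{16\sqrt{h_pN_p}}.$$
The condition on $N_p$ gives $d_p\Delta_p\le q_p/2$.

The states are a goal $\top$, a sink $\bot$, and waiting states $(p,h)$ for $p\le P$ and $h\le H+1$. The actions are $a\in\{\pm1\}^D$. Take distinct coordinate vectors $e_\top,e_\bot,e_1,\dots,e_D,u_1,\dots,u_D$ of $\mathbb R^d$. Let $\phi(\top,a)=e_\top$, $\phi(\bot,a)=e_\bot$, and
$$\phi((p,h),a)=\begin{cases}(1-2q_p)e_p+q_p(e_\top+e_\bot)+2\Delta_p\sum_{i\in J_p}a_iu_i,&h\in T_p,\\ e_p,&h\notin T_p.\end{cases}$$
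Let $\theta_h=\mathbf 1\{h>H_0\}e_\top$. The only nonzero masses of $\mu_h$ are
$$\mu_h(\top)=e_\top+\tfrac12\sum_i\xi_{i,h}u_i,\qquad \mu_h(\bot)=e_\bot-\tfrac12\sum_i\xi_{i,h}u_i,\qquad\mu_h((p,h+1))=e_p.$$

Since $d_p\Delta_p\le q_p/2$, these formulas give a probability distribution for every state, action and step. In the first case above, $\|\phi\|^2\le(1-2q_p)^2+3q_p^2\le1$. Each coordinate of $\mu_h$ has total variation at most one. Definition 4.1 therefore holds.

During phase $p$, every agent starts at $(p,1)$. Outside the phases, every agent starts at $\bot$. At a step $h\in T_p$, an agent at $(p,h)$ moves to $\top$, $\bot$ and $(p,h+1)$ with probabilities
$$q_p+x,\qquad q_p-x,\qquad 1-2q_p,\qquad\text{where }x=\Delta_p\sum_{i\in J_p}a_i\xi_{i,h}.\tag{5}$$
At the other steps it moves to $(p,h+1)$.

**Lemma B.1.** Draw the signs independently and uniformly.

(a) Suppose $N_p=n_p$. Let $\chi_{m,p}$ be the probability that agent $m$ receives a message between two episodes of phase $p$. Its expected regret in that phase is at least $\frac1{32}Hd_p\sqrt{h_pn_p}\,(\frac14-\chi_{m,p})$.

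(b) Suppose $N_p=Mn_p$. Under any protocol, the expected group regret in phase $p$ is at least $\frac1{128}Hd_p\sqrt{h_pMn_p}$.

*Proof.* The return is $H-H_0\ge H/2$ if the goal is reached, and zero otherwise. The probability of leaving the waiting states does not depend on the actions. Each $(p,h)$ is reached with probability at least $1-2q_ph_p=1/2$.

Say that a policy *errs* on a cell $(i,h)$ of the block if its action at $(p,h)$ has $a_i\ne\xi_{i,h}$. By (5), the regret of an episode is at least $H\Delta_p/2$ times the number of errors.

Fix a cell of the block. Condition on the other signs, the seed, and everything that happens before the phase. The sign $\xi_{i,h}$ is still uniform, because earlier phases use other cells. Flipping it changes only the transition at $(p,h)$, where it changes $x$ by $2\Delta_p$. Bounding KL divergence by $\chi^2$ divergence, each visit contributes at most
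$$\frac{2(2\Delta_p)^2}{q_p/2}=\frac1{4N_p}.$$
By the chain rule and Pinsker's inequality, the two laws of at most $N_p$ adaptively played episodes are within total variation $\sqrt{1/8}<1/2$. Any guess of $\xi_{i,h}$ based on them is wrong with probability at least $1/4$.

For (b), apply this to the data of all agents. Then sum over the $d_ph_p$ cells and the $Mn_p$ agent-episodes.

For (a), consider an isolated copy of agent $m$. It enters the phase with the same information and receives no messages during it. Extend its decision rule arbitrarily if this produces a history that the protocol cannot. In each episode, the copy errs on each cell with probability at least $1/4$. We can couple the real agent with the copy so that they agree until the first message arrives. The real agent thus errs with probability at least $1/4-\chi_{m,p}$. Sum over the cells and the $n_p$ episodes. ∎

### B.2 Regret Analysis

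In each case below, a bound on the average over signs gives the same bound for some fixed choice of signs. We prove the two terms of each theorem separately. This suffices because their maximum is at least half their sum.

**Proof of Theorem 4.2.** For the first term, use one phase containing all episodes and all cells, with $N_1=MK\ge D^2H_0/4$. Lemma B.1(b) gives regret at least $HD\sqrt{H_0MK}/128$.

For the second term, let $r=\lfloor\min\{d,H\}/4\rfloor$ and $G=G_r$. Then
$$r\le\min\{D,H_0/2\},\qquad G\ge G_{\min\{d,H\}}/7\ge D^2H_0/4.$$
To each of the $r$ longest gaps, of length $n_p$, assign $h_p=\lfloor H_0n_p/G\rfloor$. Discard the gaps with $h_p=0$. Their total length is at most $rG/H_0\le G/2$.

Make each remaining gap a phase with $J_p=[D]$ and $N_p=n_p$. The sets $T_p$ can be chosen disjoint because $\sum_ph_p\le H_0$. The condition on $N_p$ holds because $n_p\ge Gh_p/H_0\ge D^2h_p/4$.

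No message arrives inside a gap, and $h_p\ge H_0n_p/(2G)$. By Lemma B.1(a), the regret is at least
$$\frac{MHD}{128}\sum_p\sqrt{h_pn_p}\ \ge\ \frac{MHD}{128}\sqrt{\frac{H_0}{2G}}\cdot\frac G2\ \ge\ c\,dH^{3/2}M\sqrt{G_{\min\{d,H\}}}.\qquad∎$$

**Proof of Theorem 4.6.** The first term was proved above. For the second, take $P=8B\le D$ phases, each with $n_p=N_p=n=\lfloor K/P\rfloor\ge K/(2P)$. Give them disjoint blocks of one common shape $d'\times h'$, chosen as follows.

- If $P\le H_0$, let $d'=D$ and $h'=\lfloor H_0/P\rfloor\ge H_0/(2P)$.
- If $P>H_0$, let $h'=1$ and place at most $\lceil P/H_0\rceil$ blocks at each step. Take $d'=\lfloor D/\lceil P/H_0\rceil\rfloor\ge DH_0/(4P)$.

In both cases $d'^2h'\le D^2H_0/P\le4n$, so the instance is valid. The message budget gives $\sum_{m,p}\chi_{m,p}\le MB=MP/8$. By Lemma B.1(a), the regret is at least $MPHd'\sqrt{h'n}/256$. This is $\Omega(dH^{3/2}M\sqrt K)$ in the first case and $\Omega(dH^2M\sqrt{K/B})$ in the second. ∎

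## C Proof of the Regret Bound for CoopRep

In Appendices C and D, gaps are the intervals between the synchronizations that CoopRep uses. Gap $j$ has length $n_j$, for $j\ge1$. We reveal transitions in lexicographic order of episode, agent and step. Each next state then has law $\mathbb P_h(\cdot|s,a)$ given the past, and the scale of its sample is already determined.

### C.1 Supporting Lemmas

For $V:\mathcal S\to[0,H]$, let $w_h(V)=\theta_h+\int V\,d\mu_h$. Then $w_h(V)\in\mathbb B$ and $r_h+\mathbb P_hV=\langle\phi,w_h(V)\rangle$. Put $w_h^*=w_h(V^*_{h+1})$ and $w^*_{H+1}=0$, so that $V_h^*=V_{w_h^*}$.

**Lemma C.1 (Variance estimates).** With probability at least $1-\delta/3$, for all agents, episodes and steps, and all $w,w'\in\mathbb B$,
$$\big|\widehat{\mathbb V}g_{w,w'}-\mathbb V_hg_{w,w'}(s,a)\big|\le\alpha\|\phi(s,a)\|_{\Gamma^{-1}}.$$

**Lemma C.2 (Confidence sets).** There is an event $\mathcal E$ of probability at least $1-2\delta/3$ on which the conclusion of Lemma C.1 holds and, at all times, $w_h^*\in\Theta_h$ and
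$$\|\widehat w(V_{w'})-w_h(V_{w'})\|_A\le\beta\rho\qquad\text{for all }w'\in\Theta_{h+1}.\tag{6}$$

For one agent and one episode, after the update (1), define
$$\overline V_h=\max_{w\in\Theta_h}V_w,\qquad W_h=\overline V_h-\min_{w\in\Theta_h}V_w,\qquad b_h(s,a)=\min\{H,\,4\beta\rho\|\phi(s,a)\|_{A^{-1}}\}.$$
If $\Theta_h$ is empty, take $\overline V_h=W_h=0$.

**Lemma C.3 (Optimism and error bound).** On $\mathcal E$ we have $\overline V_h\ge V_h^*$. Moreover, both $F_h=W_h$ and $F_h=\overline V_h-V_h^\pi$ satisfy
$$F_h(s)\le b_h(s,\pi_h(s))+\mathbb P_hF_{h+1}(s,\pi_h(s)).$$

For agent $m$ and gap $j$, we use the following notation.

- $\gamma_{m,j,h}$ is the value of $\gamma$ at step $h$ after the last sample of the gap has been added.
- $\Sigma_{m,j,h}$ is the sum of the values $v$ at step $h$ over the gap, and $\Sigma_{m,j}=\sum_h\Sigma_{m,j,h}$.
- $R_{m,j}$ is the sum of $b_h(s_h,a_h)$ over all steps and episodes of the gap.

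**Lemma C.4 (Information budget).** We always have $\gamma_{m,j,h}\le dL$ and $\sum_{m,j,h}\gamma_{m,j,h}\le MHdL$.

**Lemma C.5 (Bonuses in a gap).** We always have
$$R_{m,j}\le8\beta dH\sum_h\gamma_{m,j,h}+6\beta\sum_h\Big(\sqrt{d\gamma_{m,j,h}/M}+\gamma_{m,j,h}\Big)\sqrt{\Sigma_{m,j,h}}.$$

**Lemma C.6 (Variances in a gap).** On $\mathcal E$, outside an event of probability at most $\delta/6$, we have $\Sigma_{m,j}=\widetilde O(H^2(n_j+n_0))$ for all $m$ and $j$.

### C.2 Regret Analysis

**Proof of Theorem 4.3.** Unroll Lemma C.3 with $F=\overline V-V^\pi$ along each trajectory and apply the Azuma–Hoeffding inequality. On $\mathcal E$, outside an event of probability at most $\delta/6$,
$$\operatorname{Regret}(K)\le\sum_{m,j}R_{m,j}+O\big(\sqrt{H^3MKL}\big).$$
By Lemma C.5, the sum is at most $8\beta$ times
$$\underbrace{dH\sum_{m,j,h}\gamma_{m,j,h}}_{\rm(i)}+\underbrace{\sum_{m,j,h}\sqrt{\tfrac dM\gamma_{m,j,h}\Sigma_{m,j,h}}}_{\rm(ii)}+\underbrace{\sum_{m,j,h}\gamma_{m,j,h}\sqrt{\Sigma_{m,j,h}}}_{\rm(iii)}.$$

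Let $\widetilde n_j=n_j+n_0$, and let $\widetilde G$ be the sum of the $H$ largest $\widetilde n_j$. Every gap except the last has length at least $n_0$. Every gap is also at most $n_0$ longer than the original gap with which it ends. Hence
$$\sum_j\widetilde n_j\le2K+n_0,\qquad\widetilde G\le G_H+2Hn_0.$$

**Bounding Term (i).** By Lemma C.4, this term is at most $d^2H^2ML$.

**Bounding Term (ii).** By Cauchy–Schwarz and Lemmas C.4 and C.6,
$${\rm(ii)}\le d\sqrt{HL}\,\Big(\sum_{m,j}\Sigma_{m,j}\Big)^{1/2}=\widetilde O\big(dH^{3/2}\sqrt{M(K+n_0)}\big).$$

**Bounding Term (iii).** Put $x_{m,j}=\sum_h\gamma_{m,j,h}/(dL)$, so that $\sum_{m,j}x_{m,j}\le MH$. Since $0\le\gamma_{m,j,h}\le dL$,
$$\Big(\sum_h\gamma_{m,j,h}^2\Big)^{1/2}\le dL\min\{x_{m,j},\sqrt{x_{m,j}}\}.$$
Cauchy–Schwarz over $h$ and Lemma C.6 now give
$${\rm(iii)}\le\widetilde O(dH)\sum_{m,j}\min\{x_{m,j},\sqrt{x_{m,j}}\}\sqrt{\widetilde n_j}.$$

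On the $H$ longest gaps, bound the minimum by $\sqrt{x_{m,j}}$. By Cauchy–Schwarz, their part of the sum is at most $\sqrt{MH}\sqrt{M\widetilde G}$. On the other gaps, $\widetilde n_j\le\widetilde G/H$, and we bound the minimum by $x_{m,j}$. Their part is at most $MH\sqrt{\widetilde G/H}$. Therefore
$${\rm(iii)}=\widetilde O\big(dH^{3/2}M\sqrt{G_H+Hn_0}\big).$$

**Combining the terms.** Substitute $n_0=d^4H^3$. The failure probabilities sum to at most $\delta$. ∎

## D Proof of Supporting Lemmas

The weights $c_i$ in any one regression sum to at most $MK$. Hence $\log\det(H^2A)\le dL$, and the same bound holds for every partial sum of the shared matrix and for $\log\det\Gamma$. In particular,
$$\gamma\le dL,\qquad d\le\rho^2\le2MdL.\tag{7}$$

### D.1 Proof of Lemma C.1

Consider the functions $f=(g_{w,w'}-y)^2$ with $w,w'\in\mathbb B$ and $|y|\le\sqrt dH$. They take values in $[0,4dH^2]$. Since $\|V_w-V_{\widetilde w}\|_\infty\le\|w-\widetilde w\|$, they have a sup-norm $1/K$-net whose size is $e^{O(dL)}$. For each such $f$,
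$$\widehat{\mathbb P}f-\mathbb P_hf=\phi^\top\Gamma^{-1}\Big(\sum_{i\in U^{\rm loc}}\phi_i\big[f(s_i')-\mathbb P_hf(s_i,a_i)\big]-\int f\,d\mu_h\Big).$$

Apply Lemma E.2 with a union bound over the net, the agents, the gaps and the steps. On the net, the sum has $\Gamma^{-1}$-norm $O(dH^2\sqrt{dL})$. Passing to a general $f$ adds at most 2, by Lemma E.3(a). The integral has norm at most $4d^{3/2}H^2$.

Thus $|\widehat{\mathbb P}f-\mathbb P_hf|\le\alpha\|\phi\|_{\Gamma^{-1}}$ for all these functions. The claim follows because $\mathbb V_hg=\min_{|y|\le\sqrt dH}\mathbb P_h(g-y)^2$. ∎

### D.2 Proof of Lemma C.2

For the regression of one agent at step $h$, define
$$\mathcal N(f)=\sum_ic_i\phi_i\big[f(s_i')-\mathbb P_hf(s_i,a_i)\big].$$

**Step 1: a fixed function.** Fix $f:\mathcal S\to[-H,H]$ and $q\in\{1,d\}$. Let $x_i=\phi_i/\sigma_i$ and
$$\eta_i=\sigma_i^{-1}\big[f(s_i')-\mathbb P_hf(s_i,a_i)\big]\,\mathbf 1\{\mathbb V_hf(s_i,a_i)\le9\sigma_i^2/q\}.$$
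These are martingale differences. Their conditional variances are at most $\nu=9/q$, and $|\eta_i|\le\kappa_i=2H/\sigma_i$. We apply Lemma E.1 to two kinds of sequence.

- The *global* sequence consists of all step-$h$ samples, with $Z_0=H^{-2}I$.
- A *local* sequence consists of one agent's step-$h$ samples in one gap, with $Z_0=\Lambda/M$.

Let $A_i$ and $\rho_i$ be the values used by the agent that collected sample $i$, at the time it did so. A local sequence has $Z_{i-1}=A_i/M$. The global sequence has $Z_{i-1}\succeq A_i/M$, because it includes every sample that this agent had. In both cases (3) gives
$$\kappa_i\|x_i\|_{Z_{i-1}^{-1}}\le\frac{2H\sqrt M\|\phi_i\|_{A_i^{-1}}}{\sigma_i^2}\le\frac{2\rho_i}{d\sqrt M}.$$

Fix $z>0$, and use Lemma E.1 with $u=2z/q$ and $\ell=2qL$. With probability at least $1-e^{-2qL}$,
$$\Big\|\sum_{i\le t}x_i\eta_i\Big\|_{Z_t^{-1}}\le(4L+11)z\le15Lz\tag{8}$$
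for every $t$ such that $\max_{i\le t}\rho_i\le z\sqrt M$ and $\log(\det Z_t/\det Z_0)\le z^2$.

For the global sequence take $z=\sqrt{2dL}$, which meets both conditions at all times. Evaluate (8) at the last synchronization, where $Z_t=\Lambda\preceq A$. The shared sum then has $A^{-1}$-norm at most $22L^{3/2}\rho$.

For a local sequence, take a union bound over the $O(L)$ values $z=2^i/\sqrt M$ needed to cover the range of $\rho$ in (7). Use the smallest one with $z\sqrt M\ge\rho$. It meets both conditions, because $\rho$ is nondecreasing within a gap and $\gamma\le\rho^2/M$. Since $Z_t=A/M$, the local sum multiplied by $M$ has $A^{-1}$-norm at most $\sqrt M\cdot15Lz\le30L\rho$.

Adding the two parts,
$$\|\mathcal N(f)\|_{A^{-1}}\le52L^{3/2}\rho\quad\text{whenever }\mathbb V_hf(s_i,a_i)\le9\sigma_i^2/q\text{ for all samples }i\text{ of the regression}.\tag{9}$$

**Step 2: the union bound.** Let $\varepsilon=1/(dMK)$, and take an $\varepsilon$-net of $\mathbb B$ of size at most $e^{dL}$. Apply Step 1 to $f=V^*_{h+1}$ with $q=1$. Apply it also to $f=V_{\widetilde w}-V_{h+1}^*$ with $q=d$, for every $\widetilde w$ in the net. The total failure probability is $O(HMKLe^{-L})\le\delta/3$. Let $\mathcal E$ be the event that all these bounds and Lemma C.1 hold.

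**Step 3: induction over episodes.** Suppose that every agent's sets have contained $w^*$ so far. Take $w'$ in the current $\Theta_{h+1}$, and let $i$ be any sample in the current regression. The sets shrink and are intersected at synchronizations. Hence both $w'$ and $w^*_{h+1}$ lay in the set used to compute $\sigma_i$.

By (3) and Lemma C.1, each of the functions
$$V_{h+1}^*\qquad\text{and}\qquad V_{h+1}^*+\sqrt d\,(V_{w'}-V_{h+1}^*)$$
has standard deviation at most $\sigma_i$ under $\mathbb P_h(\cdot|s_i,a_i)$. Let $\widetilde w$ be a net point within $\varepsilon$ of $w'$. Then $V_{\widetilde w}-V^*_{h+1}$ has standard deviation at most $2\sigma_i/\sqrt d+\varepsilon\le3\sigma_i/\sqrt d$.

So (9) applies to both $V^*_{h+1}$ and $V_{\widetilde w}-V^*_{h+1}$. Lemma E.3(a) gives $\|\mathcal N(V_{w'}-V_{\widetilde w})\|_{A^{-1}}\le2\varepsilon\sqrt{MK}\le2$. Finally,
$$\widehat w(V_{w'})-w_h(V_{w'})=A^{-1}\big(\mathcal N(V_{w'})-H^{-2}w_h(V_{w'})\big).$$
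The $A$-norm of this vector is at most $104L^{3/2}\rho+2+2\sqrt d\le\beta\rho$, which proves (6). Taking $w'=w_{h+1}^*$ for $h=H,\dots,1$ shows that the update (1) retains every $w_h^*$. ∎

### D.3 Proof of Lemma C.3

Optimism follows from $w_h^*\in\Theta_h$. Let $a=\pi_h(s)$ and $\phi=\phi(s,a)$. By (1) and (6), every $w\in\Theta_h$ has some $w'\in\Theta_{h+1}$ with
$$\big|\langle\phi,w\rangle-r_h(s,a)-\mathbb P_hV_{w'}(s,a)\big|\le2\beta\rho\|\phi\|_{A^{-1}}.$$

By the choice of $a$, the value $\overline V_h(s)$ is the truncation of $\max_{w\in\Theta_h}\langle\phi,w\rangle$ to $[0,H]$. Also, $\min_{w\in\Theta_h}V_w(s)$ is at least the truncation of $\min_{w\in\Theta_h}\langle\phi,w\rangle$. Truncation is monotone and 1-Lipschitz, so
$$W_h(s)\le\mathbb P_hW_{h+1}(s,a)+4\beta\rho\|\phi\|_{A^{-1}},$$
$$\overline V_h(s)\le r_h(s,a)+\mathbb P_h\overline V_{h+1}(s,a)+2\beta\rho\|\phi\|_{A^{-1}}.$$
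Subtract the Bellman equation for $V^\pi_h$ from the second inequality. Both choices of $F$ take values in $[0,H]$, so the bonus may be capped at $H$. ∎

### D.4 Proof of Lemma C.4

The first claim is in (7). Fix $h$, and let $\Lambda_j$ be the shared matrix built from the gaps before $j$. At the end of gap $j$, the $M$ matrices $A$ have average $\Lambda_{j+1}$. Concavity of $\log\det$ gives
$$\sum_m\gamma_{m,j,h}\le M\log\frac{\det\Lambda_{j+1}}{\det\Lambda_j}.$$
The sum over $j$ telescopes to at most $MdL$. Now sum over $h$. ∎

### D.5 Proof of Lemma C.5

For a sample, let $\omega=M\|\phi\|^2_{A^{-1}}/\sigma^2$ and $\bar\omega=\min\{1,\omega\}$. There are three cases.

- If $\omega\ge1$, then $b_h\le H\bar\omega$.
- If $\omega<1$ and $\sigma^2=dHM\|\phi\|_{A^{-1}}/\rho$, then $\rho\|\phi\|_{A^{-1}}=dH\bar\omega$.
- If $\omega<1$ and $\sigma^2=v$, then $\rho\|\phi\|_{A^{-1}}=\sqrt{(\rho^2/M)\,v\bar\omega}$.

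Throughout the gap, $\rho^2/M\le d/M+\gamma_{m,j,h}$. So in every case
$$b_h\le4\beta dH\bar\omega+4\beta\sqrt{d/M+\gamma_{m,j,h}}\,\sqrt{v\bar\omega}.$$
By Lemma E.3(b), the values $\bar\omega$ at step $h$ sum to at most $2\gamma_{m,j,h}$ over the gap. Apply Cauchy–Schwarz over the episodes, and sum over $h$. ∎

### D.6 Proof of Lemma C.6

Fix $m$ and $j$, and write $n=n_j$, $R=R_{m,j}$ and $\Sigma=\Sigma_{m,j}$. On $\mathcal E$, any $w,w'\in\Theta_{h+1}$ satisfy $|g_{w,w'}-V^*_{h+1}|\le2\sqrt d\,W_{h+1}$. Lemma C.1 and $W_{h+1}\le H$ therefore give, at the visited pair,
$$v\le1+2\mathbb V_hV^*_{h+1}+8dH\,\mathbb P_hW_{h+1}+2\alpha\|\phi\|_{\Gamma^{-1}}.\tag{10}$$
We sum the last three terms over the gap.

**The variance term.** We have $0\le\mathbb P_hV^*_{h+1}(s,a)\le V_h^*(s)\le H$. So for any policy and initial state,
$$\mathbb E\sum_h\mathbb V_hV^*_{h+1}\le\mathbb E\sum_h\big[V_h^*(s_h)^2-(\mathbb P_hV_{h+1}^*)^2\big]\le2H\,\mathbb E\sum_h\big[V_h^*(s_h)-\mathbb P_hV^*_{h+1}\big]\le2H^2.$$
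The sum for one episode lies in $[0,H^3]$. By Azuma–Hoeffding, the sum over the gap is at most $2H^2n+O(H^3\sqrt{nL})$.

**The width term.** Let $\zeta_h=\mathbb P_hW_{h+1}(s_h,a_h)-W_{h+1}(s_{h+1})$. These are martingale differences bounded by $H$. Lemma C.3 gives
$$\mathbb P_hW_{h+1}(s_h,a_h)\le\sum_{h'>h}b_{h'}+\sum_{h'\ge h}\zeta_{h'}.$$
For each $h$, Azuma–Hoeffding bounds the sum over the gap by $R+O(H\sqrt{nHL})$.

**The estimation term.** For each $h$, Lemma E.3(b) and Cauchy–Schwarz bound the sum of $\|\phi\|_{\Gamma^{-1}}$ over the gap by $\sqrt{2ndL}$.

Each use of Azuma–Hoeffding fails with probability at most $e^{-L}$, so a union bound over $m,j,h$ costs at most $\delta/6$. Lemmas C.4 and C.5 give $R=\widetilde O(d^2H^2+d\sqrt{H\Sigma})$. Summing (10) now yields
$$\Sigma\le\widetilde O\Big(H^2n+(dH^{7/2}+d^2H^3)\sqrt n+d^3H^4+d^2H^{5/2}\sqrt\Sigma\Big).$$
The terms in $\sqrt n$ are $O(H^2n+d^4H^5)$. Solving the quadratic inequality in $\sqrt\Sigma$ gives $\Sigma=\widetilde O(H^2n+d^4H^5)=\widetilde O(H^2(n+n_0))$. ∎

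## E Auxiliary Lemmas

In the first two lemmas, $(\mathcal F_t)$ is a filtration, $x_t\in\mathbb R^d$ is $\mathcal F_{t-1}$-measurable, and $(\eta_t)$ is a real martingale difference sequence. We write
$$Z_t=Z_0+\sum_{i\le t}x_ix_i^\top,\qquad S_t=\sum_{i\le t}x_i\eta_i,\qquad \mathcal I_t=\log\frac{\det Z_t}{\det Z_0}.$$

The first is a dimension-free Bernstein bound in the spirit of [17, 18]. Its proof uses the supermartingale of Pinelis [12].

**Lemma E.1.** Let $Z_0\succ0$ be $\mathcal F_0$-measurable. Suppose $\mathbb E[\eta_t^2|\mathcal F_{t-1}]\le\nu$ and $|\eta_t|\le\kappa_t$, where $\kappa_t$ is $\mathcal F_{t-1}$-measurable. Fix $u,\ell>0$. With probability at least $1-e^{-\ell}$,
$$\|S_t\|_{Z_t^{-1}}\le(\ell+1)u+2\nu\mathcal I_t/u$$
for every $t$ such that $\max_{i\le t}\kappa_i\|x_i\|_{Z_{i-1}^{-1}}\le u$.

*Proof.* Replace $\eta_i$ by zero whenever the predictable condition $\kappa_i\|x_i\|_{Z_{i-1}^{-1}}\le u$ fails. Define
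$$y_t=Z_t^{-1/2}S_t/u,\qquad \bar y_t=Z_t^{-1/2}S_{t-1}/u,\qquad \psi_t=y_t-\bar y_t.$$
Then $\bar y_t$ is predictable and $\|\bar y_t\|\le\|y_{t-1}\|$. The increment $\psi_t$ has conditional mean zero and $\|\psi_t\|\le1$. Since
$$\|x_t\|^2_{Z_t^{-1}}=1-\det Z_{t-1}/\det Z_t\le\mathcal I_t-\mathcal I_{t-1},$$
we also have $\mathbb E[\|\psi_t\|^2|\mathcal F_{t-1}]\le\nu(\mathcal I_t-\mathcal I_{t-1})/u^2$.

The Hessian of $y\mapsto\cosh\|y\|$ has eigenvalues $\cosh\|y\|$ and $\sinh\|y\|/\|y\|$. Within distance one of $\bar y_t$, both are at most $e\cosh\|\bar y_t\|$. Taylor's theorem gives
$$\mathbb E[\cosh\|y_t\|\mid\mathcal F_{t-1}]\le\cosh\|y_{t-1}\|\,\big(1+2\nu(\mathcal I_t-\mathcal I_{t-1})/u^2\big).$$
Hence $\cosh\|y_t\|\exp(-2\nu\mathcal I_t/u^2)$ is a nonnegative supermartingale that starts at one. Apply Ville's inequality and $\cosh r\ge e^r/2$. ∎

**Lemma E.2 ([1, Theorem 1]).** Suppose $Z_0=I$ and $|\eta_t|\le\kappa$. With probability at least $1-e^{-\ell}$, we have $\|S_t\|^2_{Z_t^{-1}}\le\kappa^2(\mathcal I_t+2\ell)$ for all $t$.

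**Lemma E.3.**

(a) If $c_i\ge0$, $A\succ0$ and $A\succeq\sum_ic_i\phi_i\phi_i^\top$, then $\|\sum_ic_i\phi_i\epsilon_i\|_{A^{-1}}^2\le\sum_ic_i\epsilon_i^2$ for all real $\epsilon_i$.

(b) For any vectors $x_i$ and any $Z_0\succ0$, we have $\sum_{i\le t}\min\{1,\|x_i\|^2_{Z_{i-1}^{-1}}\}\le2\mathcal I_t$.

*Proof.* For (a), take the inner product with any $y$ satisfying $\|y\|_A\le1$ and apply Cauchy–Schwarz. For (b), use $\det Z_i/\det Z_{i-1}=1+\|x_i\|^2_{Z_{i-1}^{-1}}$ and $\min\{1,\omega\}\le2\log(1+\omega)$. ∎
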